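# A global Hoffman theorem for nonconvex constraints via the relaxed constant positive linear dependence condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hoffman's lemma bounds the distance to the solution set of a linear system by a multiple of the residual, with one constant for all points and all consistent right-hand sides. We prove that, for every continuously differentiable system of inequalities on $\mathbb{R}^n$, the best such constant, finite or not, equals the supremum of the Hoffman constants of the Jacobians. Equations may be included provided that their Jacobian has the same range at every point, a restriction that cannot be dropped. No convexity, compactness or Slater condition is assumed. When the supremum is finite, every nonempty feasible set is contractible, and global forms of Farkas' lemma and Helly's theorem hold. Hoffman's lemma and Hadamard's global inverse function theorem are special cases. The proofs use the relaxed constant positive linear dependence condition (RCPLD), imposed at infeasible points as well as feasible ones. As an application, we consider an augmented Lagrangian method that penalizes inequalities over a compact connected lower-level set. If RCPLD holds throughout that set for the active and violated constraints, then every limit point is a feasible KKT point, unless the problem has no feasible point at all.

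**Key words:** Nonlinear Programming, Constraint Qualifications, Global Error Bounds, Theorems of the Alternative.

**AMS Subject Classification:** 90C30, 90C31, 90C26, 65K05.

## 1 Introduction

We study the family of feasible sets

$$\Omega(b)=\{x\in\mathbb{R}^n \mid h(x)=b_E,\ g_i(x)\le b_i,\ i\in P\},\tag{1}$$

where $P=\{1,\dots,p\}$, the map $c=(h,g):\mathbb{R}^n\to\mathbb{R}^m\times\mathbb{R}^p$ is continuously differentiable, and $b=(b_E,b_1,\dots,b_p)$. Either $m$ or $p$ may be zero. The right-hand side $b$ is *consistent* if $\Omega(b)\ne\emptyset$. We fix arbitrary norms on $\mathbb{R}^n$ and $\mathbb{R}^{m+p}$ and define the residual

$$r(x,b)=\operatorname{dist}(b-c(x),C),\qquad C=\{0\}\times\mathbb{R}^p_+.$$

For the Euclidean norm, $r(x,b)^2=\|h(x)-b_E\|^2+\sum_i\max\{0,g_i(x)-b_i\}^2$.

**Definition 1 (Hoffman constant)** *The* Hoffman constant $H(c)$ *is the least $k\ge0$ such that*

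$$\operatorname{dist}(x,\Omega(b))\le k\,r(x,b)\tag{2}$$

*for every $x\in\mathbb{R}^n$ and every consistent $b$. If there is no such $k$, then $H(c)=+\infty$.*

Hoffman [11] proved that $H(c)$ is finite when $c$ is linear. His lemma requires no regularity. In particular, it covers right-hand sides on the boundary of the consistent set, where the Mangasarian-Fromovitz constraint qualification (MFCQ) fails.

For nonlinear constraints there is a well developed local theory. Robinson [22] obtained a local form of (2) under MFCQ. Andreani, Haeser, Schuverdt and Silva [3] introduced RCPLD, which is implied both by MFCQ and by linearity. They showed that it yields a local error bound and the convergence of an augmented Lagrangian method. Weaker conditions for the local error bound followed [4, 2]. Bounds that are locally uniform in a parameter were obtained by Lu [15] under constant rank, and by Mehlitz and Minchenko [19] under RCPLD together with convexity or inner semicontinuity of the feasible set map.

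Global results have needed other hypotheses. Mangasarian [18] and Klatte and Li [13] treat convex inequalities under Slater-type and asymptotic conditions. Hadamard [9] and Rabier [21] treat equations with invertible or surjective Jacobians. The slope criteria of Ioffe [12] and of Azé and Corvellec [5] apply to nonconvex systems, but they presuppose that the residual has no infeasible local minimizer.

The difficulty for a degenerate nonconvex system is the following. At some point, a positive combination of the gradients of the violated constraints may vanish, so that the linearized system is inconsistent. To prove (2) from information on derivatives, one must deduce that the nonlinear system has no solution anywhere.

We show that this deduction is valid whenever the Hoffman constants of the Jacobians are bounded, under one assumption on the equations:

**(R)** *The range $V$ of $h'(x)$ does not depend on $x$.*

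This holds if there are no equations, if $h$ is affine, or if $h'(x)$ is always surjective. It is preserved when linear combinations of the equations are added. Our main result, Theorem 2, states that under (R)

$$H(c)=\sup_{x\in\mathbb{R}^n}H(c'(x)).\tag{3}$$

When this number is finite, the nonempty sets $\Omega(b)$ are contractible, and the theorems of Farkas and Helly hold for (1). To our knowledge, (3) is new even for inequalities alone.

RCPLD enters because it is equivalent to local boundedness of $H(c'(x))$. Section 2 collects this and other local facts. Section 3 turns them into a global theorem of the alternative by a deformation argument. Section 4 obtains the exact constant by a fixed point argument. Section 5 returns to the method of [3] and gives a condition under which an infeasible limit point proves that the problem is infeasible.

Our notation is as follows:

- $w_E\in\mathbb{R}^m$ and $w_1,\dots,w_p$ are the components of $w\in\mathbb{R}^m\times\mathbb{R}^p$,
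- $S_b(x)=\{i\in P\mid g_i(x)\ge b_i\}$ is the set of active or violated inequalities,
- $B(x,\rho)$ is the closed ball with center $x$ and radius $\rho$,
- $Z\subset W$ is a *strong deformation retract* of $W$ if the identity of $W$ is homotopic to a map onto $Z$ through maps that fix every point of $Z$.

## 2 RCPLD at arbitrary points

Since $b$ varies, we formulate RCPLD without reference to feasibility.

**Definition 2** *A* dependence *at $x$ is a nonzero $\mu\in\mathbb{R}^p_+$ such that $\sum_i\mu_i\nabla g_i(x)\in\operatorname{span}\{\nabla h_j(x)\}_{j=1}^m$. A set $J\subset P$ is* dependent *at $x$ if it contains the support of a dependence, and* free *at $x$ otherwise. A minimal dependent set is a* circuit.

By Motzkin's theorem of the alternative, $J$ is free at $x$ if, and only if, some $\bar d$ satisfies

$$h'(x)\bar d=0,\qquad \nabla g_i(x)^T\bar d<0,\quad i\in J.\tag{4}$$

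We will use two elementary facts about circuits. Let $a_i$ be the orthogonal projection of $\nabla g_i(x)$ onto $\ker h'(x)$, and let $J$ be a circuit with dependence $\mu$.

First, every linear relation among $\{a_i\}_{i\in J}$ is a multiple of $\mu$. Otherwise, adding a suitable multiple of that relation to $\mu$ would give a dependence with smaller support. Thus any $|J|-1$ of these vectors are linearly independent, and

$$|J|\le\dim\ker h'(x)+1.\tag{5}$$

Second, the support of any dependence is a union of circuits. This follows by repeatedly subtracting the largest multiple of a circuit dependence that preserves nonnegativity.

**Definition 3 (RCPLD)** *Let $S\subset P$. We say that* RCPLD holds at $x$ for $S$ *if $x$ has a neighborhood in which $h'$ has constant rank and every subset of $S$ that is dependent at $x$ remains dependent. We say that* RCPLD holds everywhere *if it holds at every $x\in\mathbb{R}^n$ for $S=P$.*

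The original definition asks only that linear dependence persist. By [3, Theorem 4], Definition 3 is equivalent to it for the system $h(y)=h(x)$, $g_i(y)\le g_i(x)$, $i\in S$.

If $J$ is free at $x$ and $w_E$ belongs to the range of $h'(x)$, then (4) shows that the linear system

$$h'(x)d=w_E,\qquad \nabla g_i(x)^Td\le w_i,\quad i\in J,\tag{6}$$

has a solution whose norm is at most a fixed multiple of $\|w\|$.

**Definition 4** *We denote by $\kappa(x,S)$ the least $k\ge0$ such that (6) has a solution with $\|d\|\le k\|w\|$ whenever $J\subset S$ is free at $x$ and $w_E$ belongs to the range of $h'(x)$. We write $\kappa(x)=\kappa(x,P)$.*

This definition is modeled on the formula of Peña, Vera and Zuluaga [20] for the Hoffman constant of a linear system. The identity $\kappa(x)=H(c'(x))$ will be recovered in Theorem 2. The next lemma is related to the analysis of Hoffman constants under matrix perturbations by Luo and Tseng [16].

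**Lemma 1** *RCPLD holds at $x$ for $S$ if, and only if, $\kappa(\cdot,S)$ is bounded near $x$. In this case, the family of free subsets of $S$ is the same at all points near $x$.*

**Proof:** Assume RCPLD. Since the rank is constant, the pseudo-inverse $h'(y)^+$ is continuous near $x$. Let $J\subset S$ be free at $x$, and scale $\bar d$ in (4) so that $\nabla g_i(x)^T\bar d\le-2$ for $i\in J$. For $y$ near $x$, the vector

$$\bar d(y)=\bar d-h'(y)^+h'(y)\bar d$$

lies in $\ker h'(y)$ and satisfies $\nabla g_i(y)^T\bar d(y)\le-1$ for $i\in J$. Hence $J$ is free at $y$. Moreover, for a sufficiently large constant $\gamma$, the vector $h'(y)^+w_E+\gamma\|w\|\bar d(y)$ solves (6) at $y$. By RCPLD, no other subsets of $S$ are free at $y$. This proves the bound and the last assertion.

Conversely, suppose that $\kappa(\cdot,S)$ is bounded near $x$. Taking $J=\emptyset$ shows that the positive singular values of $h'(y)$ are bounded away from zero. Hence the rank is constant near $x$. Suppose that $J\subset S$ is free at points $y^k\to x$. Then (6), with $w_E=0$ and $w_i=-1$, has bounded solutions at these points. A limit of such solutions satisfies (4), so $J$ is free at $x$. Therefore dependent sets remain dependent. $\square$

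The following rigidity property is of the kind used in [15, 4] to recognize inequalities that act as equations.

**Lemma 2** *Assume that RCPLD holds at $x$ for $S$, and let $J\subset S$ be a circuit at $x$. Let $y$ be sufficiently close to $x$, with $h(y)=h(x)$. If the numbers $g_i(y)-g_i(x)$, $i\in J$, are all nonnegative or all nonpositive, then they are all zero.*

**Proof:** Near $x$, the level set of $h$ is a $C^1$ manifold with tangent spaces $\ker h'(y)$. Let $\mu$ be a dependence with support $J$, and fix $j\in J$. On this manifold, the functions $u_i=g_i$, $i\in J\setminus\{j\}$, have independent differentials at $x$. They therefore form part of a $C^1$ chart $(u,z)$ onto a box.

Since $J$ remains dependent, the differential of $g_j$ is a linear combination of the $du_i$ throughout a smaller box. Hence $g_j=\eta(u)$ there, with $\eta$ of class $C^1$. At $u(x)$ we have $\partial\eta/\partial u_i=-\mu_i/\mu_j<0$. After shrinking the box, $\eta$ is strictly decreasing in each argument, and the claim follows. If $J=\{j\}$, the same argument shows that $g_j$ is locally constant on the manifold. $\square$

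**Lemma 3** *Let $Y\subset\Omega(b)$ be connected, and assume that RCPLD holds at each $y\in Y$ for $S_b(y)$. Let $\mu$ be a dependence at some $x\in Y$, with support in $S_b(x)$. Then $g_i=b_i$ on $Y$ whenever $\mu_i>0$.*

**Proof:** It suffices to consider a circuit $J$ contained in the support of $\mu$. Let $T$ be the set of $y\in Y$ at which $J$ is a circuit and all the inequalities in $J$ are active. It contains $x$, and it is open in $Y$ by Lemmas 1 and 2.

If $y\in Y$ is a limit of points of $T$, then $J\subset S_b(y)$. Lemma 1, applied at $y$, shows that $J$ is a circuit at $y$. Thus $T$ is also closed in $Y$, and $T=Y$. $\square$

## 3 A global theorem of the alternative

Lemma 3 gives global information once we know that feasible sets are connected. We prove connectedness by using a descent flow of finite length as a retraction, a device that goes back to Łojasiewicz [14]. A similar passage from a local rank condition to a global conclusion is known in nonlinear Chebyshev approximation under the Haar condition [23, 7].

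Fix $b$ and weights $\alpha_i>0$, and put

$$q_i(x)=\alpha_i(g_i(x)-b_i),\qquad \psi=\max\{0,q_1,\dots,q_p\},\qquad I(x)=\{i\mid q_i(x)=\psi(x)\}.$$

Note that $I(x)\subset S_b(x)$, and that $I(y)\subset I(x)$ for $y$ near $x$.

**Lemma 4** *Let $R\in(0,+\infty]$, and let $W$ be a connected component of $\{x\mid h(x)=b_E,\ \psi(x)<R\}$. Assume that*

- *RCPLD holds at each $x\in W$ for $S_b(x)$,*
- *$\kappa(x,S_b(x))$ is bounded on $\{x\in W\mid\psi(x)\le t\}$ for each real $t$.*

*Then*

$$Z=\{x\in W\mid \psi(x)=0\ \text{ or }\ I(x)\text{ is dependent at }x\}$$

*is a strong deformation retract of $W$, and it is the set of global minimizers of $\psi$ on $W$.*

**Proof:** By the constant rank theorem, $W$ is open in the level set of $h$ and is a $C^1$ manifold with tangent spaces $\ker h'(x)$. Being a component, $W$ contains every limit of its points at which $\psi<R$. By Lemma 1, $W\setminus Z$ is open in $W$.

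*Step 1: each $z\in Z$ has a neighborhood in $W$ on which $\psi\ge\psi(z)$, with equality at the points of $Z$.*

Let $y\in W$ be close to $z$. If $\psi(y)<\psi(z)$, then $\psi(z)>0$, so $I(z)$ contains a circuit at $z$. All the functions in this circuit decrease strictly from $z$ to $y$, which contradicts Lemma 2.

If $y\in Z$ and $\psi(y)>\psi(z)$, then $I(y)$ is dependent at $y$. Since $I(y)\subset I(z)$, Lemma 1 shows that $I(y)$ contains a circuit at $z$. All the functions in this circuit increase strictly from $z$ to $y$, which again contradicts Lemma 2.

*Step 2: construction of the flow.*

At $x\in W\setminus Z$ the set $I(x)$ is free. Solving (6) with $w_E=0$ and $w_i=-2/\alpha_i$ gives a tangent vector $d_x$ such that $\nabla q_i(x)^Td_x\le-2$ for $i\in I(x)$. By assumption, these vectors can be chosen bounded on each sublevel set of $\psi$.

Give $W$ a compatible $C^\infty$ structure [10, Chapter 2]. Extend $d_x$ to a smooth tangent field $v_x$ on a neighborhood of $x$ in $W\setminus Z$. Take this neighborhood so small that each of its points $y$ satisfies

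$$I(y)\subset I(x),\quad \psi(x)\le\psi(y)+1,\quad \|v_x(y)\|\le\|d_x\|+1,\quad \nabla q_i(y)^Tv_x(y)\le-1\ \ (i\in I(x)).$$

A partition of unity now gives a smooth tangent field $v$ on $W\setminus Z$. It is bounded on each sublevel set of $\psi$ and satisfies $\nabla q_i(y)^Tv(y)\le-1$ for $i\in I(y)$.

Along a trajectory of $v$, the function $\psi$ decreases at rate at least one. The maximal forward trajectory from $x$ therefore exists for a time $\tau(x)\le\psi(x)$. Its speed is bounded, so it converges to a point $e(x)$. This point belongs to $W$, and by maximality it belongs to $Z$.

Let $\Phi(t,x)$, $t\in[0,+\infty]$, be this trajectory, continued by the constant $e(x)$. For $x\in Z$, put $\Phi(t,x)=e(x)=x$.

*Step 3: continuity of $\Phi$.*

Let $z\in Z$, and let $L>0$ bound $\|v\|$ where $\psi\le\psi(z)+1$. By Step 1, for all small $\varepsilon>0$ we have $\psi\ge\psi(z)$ on $W\cap B(z,2\varepsilon)$. Consider the neighborhood

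$$N_\varepsilon(z)=\{y\in W\mid \|y-z\|<\varepsilon,\ \psi(y)<\psi(z)+\min\{1,\varepsilon/L\}\}.$$

A trajectory that starts in $N_\varepsilon(z)$ stays in $B(z,2\varepsilon)$. Indeed, reaching the boundary of this ball would take time at least $\varepsilon/L$, and $\psi$ would by then be smaller than $\psi(z)$.

For $x\notin Z$, choose $t_0<\tau(x)$ with $\Phi(t_0,x)\in N_\varepsilon(e(x))$. For $y$ close to $x$, the trajectory from $y$ is within $\varepsilon$ of that from $x$ on $[0,t_0]$, and it lies in $N_\varepsilon(e(x))$ at time $t_0$. Afterwards both trajectories stay in $B(e(x),2\varepsilon)$.

Thus, for every $x\in W$, we have $\Phi(\cdot,y)\to\Phi(\cdot,x)$ uniformly as $y\to x$. Hence $\Phi$ is continuous on $[0,+\infty]\times W$, and it is a strong deformation retraction onto $Z$.

It follows that $Z$ is nonempty and connected. By Step 1, $\psi$ is constant on $Z$. Since $\psi(e(x))<\psi(x)$ for $x\notin Z$, the minimizers of $\psi$ are exactly the points of $Z$. $\square$

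We can now prove the theorem of the alternative. It does not require (R).

**Theorem 1** *Assume that RCPLD holds everywhere and that $\kappa$ is bounded on each of the sets (1). Given $b$, let $M$ be a connected component of $\{x\mid h(x)=b_E\}$. Then exactly one of the following holds:*

*(a) $\Omega(b)\cap M\neq\emptyset$.*

*(b) There is $x\in M$ at which the set $\{i\mid g_i(x)>b_i\}$ of violated inequalities is dependent.*

*In case (a), $\Omega(b)\cap M$ is a strong deformation retract of $M$. In case (b), every circuit of violated inequalities at such a point has at most $\dim M+1$ elements, and these inequalities have no common solution in $M$.*

By Lemma 1, the hypotheses are satisfied if $\sup_x\kappa(x)<\infty$. They are also satisfied if RCPLD holds everywhere and all the sets $\Omega(b)$ are bounded.

**Proof:** Apply Lemma 4 with unit weights, $R=+\infty$ and $W=M$. This is possible because each sublevel set of $\psi$ in $M$ is contained in a set of the form (1). If the minimum of $\psi$ is zero, then $Z=\Omega(b)\cap M$, which gives (a) and the retraction. Otherwise, any point of $Z$ gives (b).

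Now let $x$ be any point as in (b), and let $J$ be a circuit at $x$ consisting of violated inequalities. Its size is bounded by (5). Suppose that some $y\in M$ satisfies $g_i(y)\le b_i$ for all $i\in J$. Define

$$b'_E=b_E,\qquad b'_i=\max\{g_i(x),g_i(y)\},\quad i\in P.$$

The set $\Omega(b')\cap M$ contains $x$ and $y$, and it is connected by the first paragraph. For $i\in J$ we have $b'_i=g_i(x)$. Lemma 3 then gives $g_i(y)=g_i(x)>b_i$ for $i\in J$, a contradiction. This proves the last assertion and shows that (a) and (b) exclude each other. $\square$

For a linear system, the multipliers in (b) form a Farkas certificate of infeasibility. In the nonlinear case some control at infinity is necessary.

**Counter-example 1:** Let $a_1,a_2,a_3\in\mathbb{R}^2$ be Euclidean unit vectors with sum zero. Take $m=0$ and

$$u(x)=(2+e^{x_1})(\cos x_2,\sin x_2),\qquad g_i(x)=a_i^Tu(x)+x_2,\quad i=1,2,3.$$

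In the local coordinates $u$, the gradient of $g_i$ is $a_i+\zeta$. Here $\zeta$ is the gradient of the polar angle, whose length is less than $1/2$. The triangle with vertices $a_i$ has inradius $1/2$, so the origin is interior to the triangle with vertices $a_i+\zeta$. Hence $\{1,2,3\}$ is the only dependent set at every point, and RCPLD holds everywhere.

Let $\mu$ be the dependence at $z=(0,2\pi)$ with $\sum_i\mu_i=1$, and put $b=g(z)-\mu$. Then (b) holds at $z$. But $g(0,0)=g(z)-2\pi(1,1,1)\le b$, so (a) holds as well.

## 4 The global Hoffman constant

Under (R) we have $h(x)-h(0)\in V$ for all $x$, and $h-h(0)$ is a submersion into $V$. The first lemma is a form of the Hadamard theorem for submersions (compare [21]). It follows quickly from Theorem 1.

**Lemma 5** *Assume (R) and $\sup_x\kappa(x)<\infty$. Then $h(\mathbb{R}^n)=h(0)+V$, and every nonempty level set of $h$ is a strong deformation retract of $\mathbb{R}^n$.*

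**Proof:** Let $u(x)$ be the coordinate vector of $h(x)-h(0)$ in a basis of $V$. Taking $J=\emptyset$ in Definition 4 shows that $u'(x)d=\omega$ always has a solution with $\|d\|\le k\|\omega\|$, where $k$ does not depend on $x$.

For any $\beta$, consider the system of inequalities $u(x)\le\beta$, $-u(x)\le-\beta$, with no equations. A set of these inequalities is free exactly when it contains no opposite pair. Hence the function $\kappa$ of this system is bounded, and its violated inequalities always form a free set. Theorem 1, with $M=\mathbb{R}^n$, gives alternative (a), which proves both claims. $\square$

One might now try to prove (2) by decreasing the residual. In the presence of equations this does not work.

**Counter-example 2:** Take $n=1$, Euclidean norms, $h(x)=x$ and $g_1(x)=10\sin x$. Only the empty set is free, so $\kappa\equiv1$, and clearly $H(c)=1$. However, for the consistent right-hand side $b=0$ we have $r(\pi/2,0)>10$, $r(\pi,0)=\pi$ and $r(x,0)\ge|x|$. The residual therefore has an infeasible local minimizer in $(\pi/2,+\infty)$.

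We proceed differently. For each free set we construct a flow that corrects the equations and the inequalities of that set, ignoring the others. A fixed point argument, in the spirit of the Knaster-Kuratowski-Mazurkiewicz lemma, then shows that convex combinations of these vector fields reach the whole system, up to an arbitrarily small error. Convex combinations do not increase the speed, so no constant is lost.

**Lemma 6** *Assume (R), and assume that RCPLD holds everywhere. Let $b$ be consistent, and suppose that the violated inequalities form a free set at every $x$ with $h(x)=b_E$. If $\kappa\le k$ on $B(y,\rho)$ and $k\,r(y,b)<\rho$, then $\Omega(b)$ meets $B(y,\rho)$.*

**Proof:** By Lemma 1 and the connectedness of $\mathbb{R}^n$, the family $\Sigma$ of free sets is the same at all points. Write

$$b-c(y)=w+s,\qquad s\in C,\qquad\|w\|=r(y,b).$$

Then $w_E=b_E-h(y)\in V$, and $g_i(y)+w_i\le b_i$ for every $i$.

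Suppose that $K=B(y,\rho)$ does not meet $\Omega(b)$. By compactness, there is $\delta>0$ such that $\max_i(g_i(x)-b_i)>2\delta$ whenever $x\in K$ and $h(x)=b_E$. Here the maximum of an empty family is $-\infty$.

There is then $\varepsilon\in(0,\delta)$ such that every $x\in K$ with $\|h(x)-b_E\|_2\le\varepsilon$ satisfies

$$\max_i\,(g_i(x)-b_i)>2\delta\qquad\text{and}\qquad\{i\mid g_i(x)-b_i>\delta\}\in\Sigma.\tag{7}$$

Indeed, both properties hold near each point $\bar x\in K$ with $h(\bar x)=b_E$. For the second one, note that near $\bar x$ the set in (7) consists of inequalities violated at $\bar x$. Compactness then gives $\varepsilon$.

Let $J\in\Sigma$. At each $x\in K$, system (6) has a solution of norm at most $k\|w\|$. The same vector solves (6) within $\varepsilon$ at nearby points. By a partition of unity, we obtain a smooth vector field $v_J$ such that, on $K$,

$$\|v_J\|\le k\|w\|,\qquad \|h'v_J-w_E\|_2\le\varepsilon,\qquad \nabla g_i^Tv_J\le w_i+\varepsilon\quad(i\in J).\tag{8}$$

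Let $\Delta$ be the simplex of probability vectors $\theta=(\theta_J)_{J\in\Sigma}$. Let $x(\theta)$ be the value at time one of the solution of

$$\dot x=\sum_{J\in\Sigma}\theta_Jv_J(x),\qquad x(0)=y.$$

Since $k\|w\|<\rho$, this solution stays in the interior of $K$, and $x(\theta)$ is continuous in $\theta$. Integrating (8) gives $\|h(x(\theta))-b_E\|_2\le\varepsilon$, so (7) holds at $x(\theta)$. With $u_i(\theta)=g_i(x(\theta))-b_i$, it also gives

$$u_i(\theta)\le\varepsilon\quad\text{if $i$ belongs to every $J$ with $\theta_J>0$.}\tag{9}$$

Put $t_\emptyset=0$ and, for nonempty $J\subset P$, define the continuous function

$$t_J(\theta)=\max\Big\{0,\ \min_{i\in J}u_i(\theta)-\max\big\{\delta,\ \max_{i\notin J}u_i(\theta)\big\}\Big\}.$$

This is the length of the interval of those $t>\delta$ for which $\{i\mid u_i(\theta)>t\}=J$. Consequently,

$$\sum_Jt_J(\theta)=\max_iu_i(\theta)-\delta>0.$$

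If $t_J(\theta)>0$, then $J\in\Sigma$ by (7), and $J$ contains every index that maximizes $u_i(\theta)$.

Therefore $\theta\mapsto\big(t_J(\theta)/\sum_{J'}t_{J'}(\theta)\big)_{J\in\Sigma}$ is a continuous map of $\Delta$ into itself. By Brouwer's theorem, it has a fixed point $\theta$. An index $i$ that maximizes $u_i(\theta)$ belongs to every $J$ with $\theta_J>0$. By (9) we get $u_i(\theta)\le\varepsilon<\delta$, which contradicts (7). $\square$

We now prove the main result.

**Theorem 2** *Let $c=(h,g)$ be continuously differentiable on $\mathbb{R}^n$ and satisfy (R). Then, for any choice of norms,*

$$H(c)=\sup_{x\in\mathbb{R}^n}H(c'(x))\in[0,+\infty].$$

*If this number is finite, then RCPLD holds everywhere, and every nonempty $\Omega(b)$ is a strong deformation retract of $\mathbb{R}^n$, hence contractible. In that case, for $b_E\in h(0)+V$, the following are also equivalent:*

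- *$b$ is consistent.*
- *(Farkas) At every $x$ with $h(x)=b_E$, the violated inequalities form a free set.*
- *(Helly) Every subsystem consisting of the equations and at most $n-\dim V+1$ inequalities is consistent.*

**Proof:** Let $k=\sup_x\kappa(x)$, and suppose first that $k<\infty$. By Lemma 1, RCPLD holds everywhere. By Lemma 5, for $b_E\in h(0)+V$ the level set $M=\{x\mid h(x)=b_E\}$ is a strong deformation retract of $\mathbb{R}^n$. In particular, it is a connected manifold of dimension $n-\dim V$. Theorem 1 now gives the retraction onto $\Omega(b)$ and the three equivalent statements.

For consistent $b$, Lemma 6 therefore applies at any $y$ with any $\rho>k\,r(y,b)$. This proves $H(c)\le k$, an inequality that is trivial when $k=+\infty$.

Next we prove that $\kappa(x)\le H(c)$ for every $x$. We may assume that $H(c)$ is finite. Let $J$ be free at $x$, and let $w$ satisfy $w_E\in V$. By (4), system (6) has a solution $\hat d$ that satisfies its inequalities strictly. Since $h-h(0)$ is a submersion into $V$, the implicit function theorem gives points

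$$x_t=x+t\hat d+o(t),\qquad h(x_t)=h(x)+tw_E.$$

Let $s\in C$ have $s_i=0$ for $i\in J$ and $s_i=1$ for $i\notin J$, and put $b^t=c(x)+tw+s$. For small $t>0$ we have $x_t\in\Omega(b^t)$, so $b^t$ is consistent. Also, $r(x,b^t)\le t\|w\|$. Hence there is $y_t\in\Omega(b^t)$ with

$$\|y_t-x\|\le tH(c)\|w\|.$$

Any limit point of $(y_t-x)/t$ as $t\downarrow0$ solves (6) and has norm at most $H(c)\|w\|$. Thus $\kappa(x)\le H(c)$.

We have shown that $H(c)=\sup_x\kappa(x)$. Finally, apply this identity to the linear map $c'(x)$. That map satisfies (R), and its function $\kappa$ is constant, with value $\kappa(x)$. Hence $H(c'(x))=\kappa(x)$, which completes the proof. $\square$

For linear $c$, the theorem and its proof give Hoffman's lemma with the sharp constant of [20]. Now let $p=0$ and $m=n$, and suppose that the Jacobians are invertible with $\sup_x\|h'(x)^{-1}\|<\infty$. Then every level set is nonempty, discrete and contractible, so $h$ is a bijection. This is Hadamard's theorem.

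The theorem also gives global sensitivity information. If $x\in\Omega(b)$, then $r(x,b')\le\|b-b'\|$. So, on the set of consistent right-hand sides, the map $b\mapsto\Omega(b)$ is Lipschitz in the Hausdorff distance with the constant (3), whenever that constant is finite.

Assumption (R) cannot be replaced by constant rank.

**Counter-example 3:** Take $n=1$, $p=0$, Euclidean norms and $h(t)=(t^2-1,\ t^3-t)$. Then $\|h'(t)\|^2=9t^4-2t^2+1\ge8/9$, so the Hoffman constants of the Jacobians are bounded. For $t>1$ and $b=h(t)$ we have $\Omega(b)=\{t\}$. As $t\downarrow1$, the residual at $-1$ tends to zero, while the distance from $-1$ to $\Omega(b)$ tends to $2$. Hence $H(h)=+\infty$.

The first corollary gives a simple sufficient condition, which is stable under uniformly small perturbations of the Jacobian.

**Corollary 1** *Let $m=0$ and $p\ge n$, and use Euclidean norms. Suppose that, for every $x$, each $n\times n$ submatrix of $g'(x)$ has an inverse of norm at most $k$. Then $H(g)\le k$.*

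**Proof:** For free $J$, the solution set of (6) is a nonempty polyhedron. A minimal face of it has the form $\{d\mid\nabla g_i(x)^Td=w_i,\ i\in J'\}$, where $J'\subset J$ and $|J'|\le n$. Complete $J'$ to $n$ indices, with zero right-hand sides for the added ones. The solution of the resulting square system lies in that face and has norm at most $k\|w\|$. Thus $\kappa\le k$. $\square$

For bounded feasible sets, RCPLD alone is the exact condition.

**Corollary 2** *Suppose that $h$ is affine or absent, and that all the sets $\Omega(b)$ are bounded. Then RCPLD holds everywhere if, and only if, for every ball $K$ there is a constant such that (2) holds for all $x\in K$ and all $b$ for which $\Omega(b)$ meets $K$. In this case, every nonempty $\Omega(b)$ is contractible, and the Farkas and Helly statements of Theorem 2 hold.*

**Proof:** Assume that RCPLD holds everywhere. The level sets of $h$ are affine, so Theorem 1 gives the last sentence. Let $k>0$ bound $\kappa$ on the ball obtained by increasing the radius of $K$ by one. Let $x\in K$, and let $\Omega(b)$ meet $K$. If $k\,r(x,b)<1$, then Lemma 6 gives $\operatorname{dist}(x,\Omega(b))\le k\,r(x,b)$. Otherwise,

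$$\operatorname{dist}(x,\Omega(b))\le\operatorname{diam}K\le k\,(\operatorname{diam}K)\,r(x,b).$$

Conversely, the argument for $\kappa(x)\le H(c)$ in Theorem 2 uses (2) only at $x$, and only for right-hand sides that have solutions close to $x$. It therefore bounds $\kappa$ on the interior of $K$, and Lemma 1 applies. $\square$

## 5 Applications to augmented Lagrangian methods

Complexity analyses of penalty-type methods often assume that the infeasibility is globally bounded by a multiple of the gradient of its square. See the global non-singularity condition in [24]. For inequalities, Theorem 2 derives this property from a hypothesis that does not involve the right-hand side.

**Corollary 3** *Let $m=0$, use Euclidean norms, and assume that $k=\sup_xH(g'(x))<\infty$. If $b$ is consistent, then for every $x$*

$$\|\max\{0,g(x)-b\}\|\le k\,\|g'(x)^T\max\{0,g(x)-b\}\|.\tag{10}$$

**Proof:** Put $\sigma=\max\{0,g(x)-b\}$. By Theorem 2, its support $J$ is free at $x$. Let $d$ solve (6) for $w=-\sigma$, with $\|d\|\le k\|\sigma\|$. Then $\|\sigma\|^2\le-\sigma^Tg'(x)d\le k\|\sigma\|\,\|g'(x)^T\sigma\|$. $\square$

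Thus a single point at which (10) fails proves that the system has no solution.

We now turn to the method of [1, 3]. Here we will need assumptions only for the given right-hand side, and only on the lower-level set. Split $P$ into disjoint sets $U$ and $N$, and consider

$$\text{Minimize } f(x),\quad\text{subject to}\quad g_i(x)\le0\ \ (i\in U),\quad x\in X,\tag{11}$$

where $f$ is continuously differentiable and

$$X=\{x\mid h(x)=0,\ g_i(x)\le0\ \ (i\in N)\}.$$

Only the inequalities in $U$ are penalized. Iteration $k$ of the method uses a penalty parameter $\rho_k$, a vector $\bar\mu^k\ge0$ from a fixed bounded set, and a tolerance $\varepsilon_k\to0$. It computes a point $x^k$ that violates the constraints of $X$ by at most $\varepsilon_k$, together with multipliers $\lambda^k$ and $\mu^k\ge0$ such that

$$\|\nabla f(x^k)+h'(x^k)^T\lambda^k+g'(x^k)^T\mu^k\|\le\varepsilon_k.\tag{12}$$

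For $i\in U$, the multiplier is $\mu_i^k=\max\{0,\bar\mu_i^k+\rho_kg_i(x^k)\}$. For $i\in N$, it is zero whenever $g_i(x^k)<-\varepsilon_k$. The penalty parameter is updated as in [3, Section 4].

Recall that a feasible point $x^*$ is an *approximate KKT* (AKKT) point if the gradient of the Lagrangian tends to zero along some sequence converging to $x^*$. The inequality multipliers must be nonnegative and must vanish for the constraints that are inactive at $x^*$. We use the following results of [3].

- An AKKT point at which RCPLD holds for the active constraints is a KKT point (Theorem 2 there).
- Every limit point of $\{x^k\}$ belongs to $X$ and is an AKKT point for the minimization of $\sum_{i\in U}\max\{0,g_i\}^2$ on $X$. If some limit point is infeasible, then $\rho_k\to+\infty$ (Theorem 5 there and its proof).
- Every feasible limit point is an AKKT point of (11) (Theorem 6 there).

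These results allow the method to converge to an infeasible point of a feasible problem. The following assumption excludes that outcome.

**(A)** *The set $X$ is compact and connected, and RCPLD holds at every $x\in X$ for $S_0(x)=\{i\in P\mid g_i(x)\ge0\}$.*

At feasible points this is the usual RCPLD. The RCPLD requirement always holds for linear constraints. When $m=0$, it also holds at every point where no set of at most $n$ gradients indexed by $S_0(x)$ is positively dependent.

**Lemma 7** *Assume (A). Let $b_E=0$, $b_i=0$ for $i\in N$, and $b_i\ge0$ for $i\in U$. Then $\Omega(b)$ is either empty or a retract of $X$. In particular, it is connected.*

**Proof:** For $y$ near $x$ we have $S_0(y)\subset S_0(x)$. By Lemma 1 and compactness, $X$ has a compact neighborhood $X'$ on which RCPLD holds for $S_0(x)$ and $\kappa(x,S_0(x))$ is bounded. The same is true for the smaller sets $S_b(x)$.

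Define $\psi$ with weights $\alpha_i=1$ for $i\in U$ and $\alpha_i=\alpha$ for $i\in N$. On $X$, the function $\psi$ does not depend on $\alpha$. Choose $R>\max_X\psi$.

At each point of the compact set $\partial X'\cap\{h=0\}$, some $g_i$ with $i\in N$ is positive. Hence, for large $\alpha$, we have $\psi\ge R$ on that set. The component $W$ of $\{h=0,\ \psi<R\}$ that contains $X$ is then contained in $X'$, and Lemma 4 applies to it.

If $\Omega(b)\ne\emptyset$, then $Z=\Omega(b)$. Restricting the retraction of $W$ to $X$ proves the claim. $\square$

**Theorem 3** *Assume (A), and let $x^*$ be a limit point of a sequence generated by the method. Put $b_i^*=\max\{0,g_i(x^*)\}$ for $i\in U$. Then:*

*(a) The violation at $x^*$ is globally minimal in the componentwise order: if $y\in X$ and $\max\{0,g_i(y)\}\le b_i^*$ for all $i\in U$, then equality holds for all $i\in U$.*

*(b) $x^*$ is a KKT point of the problem*

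$$\text{Minimize } f(x),\quad\text{subject to}\quad g_i(x)\le b_i^*\ \ (i\in U),\quad x\in X.\tag{13}$$

*In particular, if (11) has a feasible point, then every limit point is feasible and is a KKT point of (11).*

**Proof:** Extend $b^*$ by zeros, so that the feasible set of (13) is $\Omega(b^*)$. If $b^*=0$, then (a) is trivial and (b) follows from the results quoted above. Assume therefore that $b^*\ne0$.

By (A), the point $x^*$ is a KKT point for the minimization of the squared infeasibility on $X$. Thus there is a dependence $\mu$ at $x^*$ with $\mu_i=2b_i^*$ for $i\in U$, and its support consists of constraints that are active in (13). By Lemma 7, $\Omega(b^*)$ is connected. By Lemma 3, $g_i=b_i^*$ throughout $\Omega(b^*)$ whenever $b_i^*>0$. This proves (a).

Since $x^*$ is infeasible, $\rho_k\to+\infty$. Along a subsequence converging to $x^*$, we therefore have $\mu_i^k=0$ for large $k$ whenever $g_i(x^*)<0$. The remaining indices form $S_0(x^*)$, which is the active set of (13) at $x^*$. By (12), $x^*$ is an AKKT point of (13), and by (A) it is a KKT point. This proves (b).

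Finally, if (11) has a feasible point $y$, then (a) forces $b^*=0$. $\square$

Optimality properties of infeasible limit points, in the spirit of part (b), were studied by Birgin, Martínez and Prudente [6], and by Chiche and Gilbert [8] for convex quadratic problems. The new conclusion is (a), which is global although the constraints are not convex and the subproblems are solved only to approximate stationarity.

## 6 Final Remarks

For smooth inequalities, and for equations satisfying (R), the global Hoffman constant is determined by the Jacobians. Its finiteness also forces the system to share the Farkas and Helly properties of linear systems and to have contractible feasible sets. RCPLD is the local content of this finiteness.

Requiring RCPLD everywhere is much stronger than requiring it at a solution. By Lemma 1, it means that the rank of $h'$ and the family of dependent sets are the same at all points. It fails, for example, for the single constraint function $\|x\|_2^2$. Theorem 2 shows that, under (R), this rigidity cannot be avoided if one constant is to serve for all consistent right-hand sides. For a fixed right-hand side, assumption (A) asks for less, since it ignores constraints that are strictly satisfied.

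Two questions remain open. The first is to find the exact Hoffman constant when the range of $h'$ varies. Counter-example 3 shows that the answer must involve the way in which $h(\mathbb{R}^n)$ lies in $\mathbb{R}^m$. The second is whether (3) has a counterpart for nonpolyhedral cones, where the free sets used in Lemma 6 no longer form a finite family. Even for convex quadratic inequalities, global error bounds are known to require additional assumptions [17].
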